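# Beyond Fenchel Duality: A Short Proof of the Competitive Ratio of Regularized Online Balanced Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online convex optimization with $m$-strongly convex hitting costs, where movement is charged by the Bregman divergence of an $\alpha$-strongly convex, $\beta$-strongly smooth function. Goel, Lin, Sun and Wierman proved that Regularized Online Balanced Descent (R-OBD) is $\frac12\big(1+\sqrt{1+4\beta^2/(\alpha m)}\big)$-competitive in this setting, and that this is optimal for squared $\ell_2$ movement. We give a short, self-contained proof of their theorem, for every norm and their full range of parameters. We extend each step of the offline solution backwards to an auxiliary point, and use the fact that affine functions preserve averages. The resulting identity replaces all of the duality theory in the original analysis, along with its Hölder and AM–GM estimates. The same argument covers constrained action sets and nondifferentiable hitting costs. Its equality case reduces the matching lower bound to a telescoping sum.

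## 1 Introduction

This paper concerns Smoothed Online Convex Optimization (SOCO), in which a learner must follow a changing objective without moving too abruptly. At time $t$ the learner is shown a convex function $f_t$ and responds with a point $x_t$. It is charged a *hitting cost* $f_t(x_t)$ and a *movement cost* $c(x_t,x_{t-1})$, and its total is compared with that of the best trajectory in hindsight.

The problem arose in the management of data centers [10] and has applications to regression and control [7]. The first competitive algorithms were one-dimensional [2, 10]. In higher dimensions, lower bounds for convex body chasing [5] show that dimension-free guarantees require structured hitting costs. Online Balanced Descent (OBD) provided such guarantees, first for locally polyhedral costs [4] and then for strongly convex costs with squared $\ell_2$ movement [7].

Goel, Lin, Sun and Wierman [6] settled the latter case by introducing R-OBD. Their main result [6, Theorem 4] bounds its competitive ratio for Bregman movement costs, and it meets their lower bound [6, Theorem 1] in the squared $\ell_2$ case. The proof of the upper bound rests on five lemmas. Four of them serve to bound differences of gradients in the dual norm, by way of the duality between strong convexity and smoothness [9]. These bounds are then combined with Hölder's inequality and a weighted AM–GM inequality to control a two-part potential. A separate, shorter proof allows nondifferentiable hitting costs, but only for squared $\ell_2$ movement [6, Theorems 7 and 8].

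Later work has extended R-OBD to movement costs with memory [13] and analyzed it, or its greedy special case, under quadratic growth [8, 14, 15]. These analyses are Euclidean. To our knowledge, the original argument has remained the only proof of the Bregman theorem.

**Contributions of this paper.** We simplify both halves of the optimality result of [6].

First, we prove the lower bound (Theorem 1) by evaluating one geometric trajectory on the instance of [6]. This removes the need to derive and solve a nonlinear recurrence for the offline cost.

Second, and mainly, we prove the full upper bound (Theorem 2) by adding a single identity to the optimality condition of the update. The potential is one Bregman divergence. The proof uses no conjugate, no dual norm and no bound on gradients, and it quotes no outside theorem. The general result thus takes no more work than the Euclidean special case did, and one argument yields Theorems 4, 7 and 8 of [6].

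## 2 Model & Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, a closed convex action set $\mathcal X\subseteq\mathbb R^d$ and a starting point $x_0\in\mathcal X$. The hitting costs $f_1,\dots,f_T:\mathbb R^d\to\mathbb R_{\ge0}$ are convex, and are $m$-strongly convex on $\mathcal X$ for some $m>0$. That is, for $x,u\in\mathcal X$ and $s\in(0,1)$,
$$f_t\big(x+s(u-x)\big)\le(1-s)f_t(x)+sf_t(u)-\tfrac m2s(1-s)\|u-x\|^2 .$$

The movement cost is the Bregman divergence of a differentiable convex function $h:\mathbb R^d\to\mathbb R$,
$$c(x,y)=D_h(x\,\|\,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ \ge 0 .$$
For fixed $y$, the function $D_h(\cdot\,\|\,y)$ equals $h$ plus an affine function. We assume that $h$ is $\beta$-strongly smooth, and $\alpha$-strongly convex on $\mathcal X$, with $\alpha,\beta>0$:
$$D_h(x\,\|\,y)\le\tfrac\beta2\|x-y\|^2\quad(x,y\in\mathbb R^d),\qquad D_h(x\,\|\,y)\ge\tfrac\alpha2\|x-y\|^2\quad(x,y\in\mathcal X).\tag{1}$$
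Squared $\ell_2$ movement is the case $h=\frac12\|\cdot\|_2^2$, with $\alpha=\beta=1$.

**Competitive Ratio.** An online algorithm chooses $x_t\in\mathcal X$ as a function of $f_1,\dots,f_t$ and pays
$$cost(ALG)=\sum_{t=1}^T\big(f_t(x_t)+c(x_t,x_{t-1})\big).$$
Let $cost(OPT)$ be the least cost of any trajectory in $\mathcal X$ that starts at $x_0$. The competitive ratio is the least $C$ such that $cost(ALG)\le C\cdot cost(OPT)$ for every horizon and every sequence of hitting costs.

## 3 Lower Bound

We start with the benchmark that R-OBD must meet.

**Theorem 1** ([6, Theorem 1]). *Let $\mathcal X=\mathbb R^d$ and $c(x,y)=\frac12\|x-y\|_2^2$. Against hitting costs that are $m$-strongly convex in the $\ell_2$ norm, no online algorithm has a competitive ratio below $\frac12\big(1+\sqrt{1+4/m}\big)$.*

The proof, in Appendix A, uses the instance of [6]. The learner is held at the origin for many rounds and then forced to jump, while the offline player can set out early. Goel et al. compute the best such offline trajectory by dynamic programming. It is enough to exhibit one good trajectory, and the next section explains how to find it.

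## 4 Regularized OBD

R-OBD takes a proximal step on $f_t$, with an additional pull toward the minimizer of $f_t$.

> **Algorithm 1** (R-OBD [6]). Given weights $\lambda_1,\lambda_2$, in round $t$:
>
> 1. $v_t\leftarrow\arg\min_{x\in\mathcal X}f_t(x)$
> 2. $x_t\leftarrow\arg\min_{x\in\mathcal X}\ f_t(x)+\lambda_1D_h(x\,\|\,x_{t-1})+\lambda_2D_h(x\,\|\,v_t)$

Both objectives are continuous and strongly convex on $\mathcal X$, so the minimizers exist and are unique.

**Theorem 2** (cf. [6, Theorem 4]). *In the setting of Section 2, for all $0<\lambda_1\le1$ and $\lambda_2\ge0$, the competitive ratio of R-OBD is at most*
$$\max\left(\frac{m+\lambda_2\beta}{\lambda_1m},\ 1+\frac{\beta^2}{\alpha}\cdot\frac{\lambda_1}{m+\lambda_2\beta}\right).$$
*In particular, let $C=\frac12\big(1+\sqrt{1+4\beta^2/(\alpha m)}\big)$. Then R-OBD is $C$-competitive whenever $m+\lambda_2\beta=\lambda_1mC$, for instance when $\lambda_1=1/C$ and $\lambda_2=0$.*

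The proof is in Appendix B, and its idea is as follows. Let $x_t^*$ be the offline trajectory and let $\mu=\lambda_2+m/\beta$. Comparing $x_t$ with $x_t^*$ in the update produces a charge $\lambda_1D_h(x_t^*\,\|\,x_{t-1})$, while the previous round leaves a credit $(\lambda_1+\mu)D_h(x_{t-1}^*\,\|\,x_{t-1})$. The two differ in both weight and location, and $D_h$ has no triangle inequality to relate them.

We correct both differences at once. We add the missing weight $\mu$ to the charge, at the point $z_t$ that makes $x_{t-1}^*$ the center of mass:
$$\lambda_1x_t^*+\mu z_t=(\lambda_1+\mu)\,x_{t-1}^* .$$
Changing $x_{t-1}$ only adds an affine function to $D_h(\cdot\,\|\,x_{t-1})$, so the difference between charge and credit no longer depends on $x_{t-1}$. What remains involves only the offline step, and (1) bounds it directly.

Adding this weight loses nothing when $z_t=x_{t-1}$. For a learner at the origin, this means $x_{t-1}^*=\frac{\lambda_1}{\lambda_1+\mu}x_t^*$. With the optimal Euclidean weights this ratio is $1-1/C$, which gives the trajectory used for Theorem 1.

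The tools involved are classical. The potential-function framework and the comparison of $x_t$ with $x_t^*$ follow [6]. Lemma 1 below is the three-point property of proximal steps [3], with strong convexity measured relative to $h$ as in [11]. The center-of-mass identity is the two-point case of the one underlying Bregman clustering [1]. In the Euclidean case it amounts to completing a square, as He et al. do in [8], where a lower bound is also built from equality conditions. Evaluating a nonnegative smooth function at an auxiliary point is familiar from the textbook proof of co-coercivity [12, Theorem 2.1.5], in which that point is a gradient step. Our contribution is to choose the point from the offline trajectory alone, so that no gradient has to be estimated.

Unlike [6, Theorem 4], Theorem 2 makes no differentiability assumption on $f_t$ or on the conjugate of $h$. It also allows minimizers on the boundary of $\mathcal X$, where the gradient need not vanish.

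For example, it covers Kullback–Leibler movement on $\mathcal X=\{y:\sum_iy_i=1,\ y_i\ge\delta\}$. Take $h(y)=\sum_i\psi(y_i)$, where $\psi(s)=s\ln s$ for $s\ge\delta$ and $\psi$ is continued below $\delta$ by its second-order Taylor polynomial at $\delta$. Since $0<\psi''\le1/\delta$, the first bound in (1) holds in the $\ell_1$ norm with $\beta=1/\delta$. Pinsker's inequality gives the second with $\alpha=1$.

# Appendices

Write $H_t=f_t(x_t)$ and $M_t=D_h(x_t\,\|\,x_{t-1})$ for the learner's costs. Write $H_t^*$ and $M_t^*$ for the corresponding costs of an arbitrary trajectory $x_t^*\in\mathcal X$ with $x_0^*=x_0$. Our only lemma is the first-order optimality condition, in a form that does not differentiate the hitting cost.

**Lemma 1.** *Let $f$ be $m$-strongly convex on $\mathcal X$, and let $r$ be $\lambda h$ plus an affine function, where $\lambda\ge0$. If $x$ minimizes $f+r$ over $\mathcal X$, then for all $u\in\mathcal X$,*
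$$f(x)+r(x)+\Big(\lambda+\frac m\beta\Big)D_h(u\,\|\,x)\le f(u)+r(u).$$

*Proof.* Compare $x$ with $x+s(u-x)$ for $s\in(0,1)$. Minimality and strong convexity give
$$0\le f(u)-f(x)-\frac m2(1-s)\|u-x\|^2+\frac{r(x+s(u-x))-r(x)}{s}.$$
As $s\to0$, the last term tends to $\langle\nabla r(x),u-x\rangle=r(u)-r(x)-\lambda D_h(u\,\|\,x)$. Finally, $\frac m2\|u-x\|^2\ge\frac m\beta D_h(u\,\|\,x)$ by (1). ∎

## A Proof of Theorem 1

Let $C=\frac12\big(1+\sqrt{1+4/m}\big)$ and $q=1-1/C\in(0,1)$. From $mC(C-1)=1$ we get $mq=1/C^2$, and hence
$$mq^2+(1-q)^2=\frac{q+1}{C^2}=\frac{1-q^2}{C}.\tag{2}$$

Fix a unit vector $e$, an integer $n\ge1$ and a number $m'\ge m$. Present $f_t(x)=\frac m2\|x\|_2^2$ for $t\le n$, followed by $f_{n+1}(x)=\frac{m'}2\|x-e\|_2^2$, with coordinates chosen so that $x_0=0$.

If the learner leaves the origin in the first $n$ rounds, end the instance there. It has paid a positive amount while $cost(OPT)=0$, so its ratio is infinite. Otherwise,
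$$2\,cost(ALG)\ge\min_x\big(\|x\|_2^2+m'\|x-e\|_2^2\big)=\frac{m'}{1+m'} .$$

Offline, play $x_t^*=a_te$ with $a_t=q^{n+1-t}$ for $1\le t\le n+1$. The last hitting cost is zero and $a_t=qa_{t+1}$, so (2) gives
$$2\,cost(OPT)\le a_1^2+\sum_{t=1}^n\big(ma_t^2+(a_{t+1}-a_t)^2\big)=a_1^2+\sum_{t=1}^n\frac{a_{t+1}^2-a_t^2}{C}\le q^{2n}+\frac1C .$$
Letting $n,m'\to\infty$ shows that the competitive ratio is at least $C$. ∎

## B Proof of Theorem 2

Define
$$\mu=\lambda_2+\frac m\beta,\qquad \phi_t=(\lambda_1+\mu)D_h(x_t^*\,\|\,x_t),\qquad z_t=x_{t-1}^*-\frac{\lambda_1}{\mu}\,(x_t^*-x_{t-1}^*).$$
The point $z_t$ need not lie in $\mathcal X$.

Apply Lemma 1 to the update of $x_t$, with $\lambda=\lambda_1+\lambda_2$ and $u=x_t^*$. After dropping the term $\lambda_2D_h(x_t\,\|\,v_t)\ge0$, we have
$$H_t+\lambda_1M_t+\phi_t\le H_t^*+\lambda_2D_h(x_t^*\,\|\,v_t)+\lambda_1D_h(x_t^*\,\|\,x_{t-1}).\tag{3}$$

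The function $A=D_h(\cdot\,\|\,x_{t-1})-D_h(\cdot\,\|\,x_{t-1}^*)$ is affine, and $\lambda_1x_t^*+\mu z_t=(\lambda_1+\mu)x_{t-1}^*$. Therefore $\lambda_1A(x_t^*)+\mu A(z_t)=(\lambda_1+\mu)A(x_{t-1}^*)=\phi_{t-1}$, that is,
$$\lambda_1D_h(x_t^*\,\|\,x_{t-1})+\mu D_h(z_t\,\|\,x_{t-1})=\phi_{t-1}+\lambda_1M_t^*+\mu D_h(z_t\,\|\,x_{t-1}^*).\tag{4}$$

Adding (3) and (4), and dropping $\mu D_h(z_t\,\|\,x_{t-1})\ge0$, gives
$$H_t+\lambda_1M_t+\phi_t-\phi_{t-1}\le H_t^*+\lambda_2D_h(x_t^*\,\|\,v_t)+\lambda_1M_t^*+\mu D_h(z_t\,\|\,x_{t-1}^*).\tag{5}$$

The learner's actions no longer appear on the right. Its two remaining divergences satisfy
$$D_h(x_t^*\,\|\,v_t)\le\frac\beta mH_t^*,\qquad D_h(z_t\,\|\,x_{t-1}^*)\le\frac{\beta\lambda_1^2}{2\mu^2}\|x_t^*-x_{t-1}^*\|^2\le\frac{\beta\lambda_1^2}{\alpha\mu^2}M_t^* .$$
The first bound is Lemma 1 with $r=0$, since $f_t(v_t)\ge0$. The second is (1).

Now sum (5) over $t$ and divide by $\lambda_1$. Since $\phi_0=0\le\phi_T$ and $\lambda_1H_t\le H_t$, we obtain
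$$cost(ALG)\le\frac{\beta\mu}{\lambda_1m}\sum_{t=1}^TH_t^*+\Big(1+\frac{\beta\lambda_1}{\alpha\mu}\Big)\sum_{t=1}^TM_t^* .$$
As $\beta\mu=m+\lambda_2\beta$, these coefficients are the two terms in the theorem. If $m+\lambda_2\beta=\lambda_1mC$, they equal $C$ and $1+\frac{\beta^2}{\alpha mC}$. The latter is also $C$, because $C(C-1)=\frac{\beta^2}{\alpha m}$. ∎
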